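# Optimal Backward Errors of Toeplitz Least Squares Are Hard to Estimate: A Square Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grcar showed that a simple formula asymptotically equals the optimal backward error of linear least squares, and he asked for a counterpart that respects Toeplitz structure. The unstructured formula has since been proved accurate within $\sqrt2$ for every approximate solution. This paper shows that no efficiently computable Toeplitz counterpart has such accuracy unless P = NP.

For full rank $m\times n$ Toeplitz problems with rational data, and for any fixed $k$ and $0<\delta\le 1/2$, the normwise structured backward error is NP-hard to estimate within a factor $2^{m^k}\kappa_2^{1/2-\delta}$, where $\kappa_2$ is the matrix condition number. This holds whether or not the right side may be perturbed. When it may, the exponent is optimal: a polynomial time estimate is within $2^{O(m)}\kappa_2^{1/2}$. In that case the relative structured backward error is also at most $2^{O(m)}$ times the square root of the unstructured one, and a $4\times3$ example shows that the square root is necessary.

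**Keywords:** linear least squares, NP-hardness, optimal backward errors, structured perturbations, Toeplitz matrices.

**MSC:** primary 65F20; secondary 15B05, 65G50, 68Q17.

## 1 Introduction

**Checking an Answer** A computed solution is customarily judged by the smallest change to the data that would make it exact. For linear least squares this quantity is well understood. Waldén, Karlson, and Sun [16] found its exact value. Grcar [4] proved that an estimate of Karlson and Waldén [9] is asymptotically exact. Gratton, Jiránek, and Titley-Peloquin [3] then proved that the estimate is never wrong by more than $\sqrt2$.

When the matrix is Toeplitz, the data are its $m+n-1$ coefficients, and it is these that should be changed. For linear equations the resulting backward error is easy to compute [7] [15]. Grcar's open questions 8 and 9 [4, sec. 7.3] ask whether Toeplitz least squares problems have a simple formula for its asymptotic size, and whether structure changes conclusions about stability. This paper determines how accurate any efficiently computable formula can be, as a power of the condition number.

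Three relative backward errors are compared. In $\eta_U$ the changes to $A$ and $b$ are unrestricted. In $\eta_T$ the change to $A$ is Toeplitz. In $\eta_A$, which is Grcar's setting, the change to $A$ is Toeplitz and $b$ is fixed. Throughout, $A$ has full column rank and $b$ and the approximate solution $x$ are nonzero.

**Lower Bound** For fixed $k$ and $0<\delta\le1/2$, it is NP-hard to estimate either $\eta_T$ or $\eta_A$ within the factor

$$2^{m^k}\,\kappa_2^{1/2-\delta}$$

(Theorem 5.2). Every Toeplitz coefficient may change, and the changes are measured in the Frobenius norm. Thus the difficulty comes from the structure alone. The hard problems have $m=n+1$ and exponentially large $\kappa_2$.

**Upper Bounds** For $\eta_T$ the exponent $1/2$ is the exact threshold. A polynomial time algorithm estimates $\eta_T$ within

$$48\,n\,2^{m+n}\,\kappa_2^{1/2}$$

(Theorem 4.3). The dimensional factor is large, but it is of the kind the lower bound allows. The analysis uses the comparison

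$$\eta_U\le\eta_T\le 4\sqrt n\,2^{m+n}\sqrt{\eta_U}$$

(Theorem 4.2).

**Applications** Two examples bear on Grcar's questions.

1. A $4\times3$ problem has an approximate solution whose forward error and unstructured backward error are $O(\kappa_2^{-2})$, yet whose structured backward error is at least a constant times $\kappa_2^{-1}$. Toeplitz linear equations of fixed order have no such separation between the two backward errors.
2. If only the band of a banded Toeplitz matrix may change, and $b$ is fixed, then estimation within $2^{m^k}$ is NP-hard even when $\kappa_2=O(n)$. In this setting the backward error need not approach zero as $x$ approaches the true solution.

**Plan of This Paper** Section 2 gives definitions. Section 3 builds a system of quadratic equations whose local solvability is hard to decide. Sections 4 and 5 prove the upper and lower bounds, each after a review of earlier work. Section 6 has the examples, and Section 7 concludes. Section 4 can be read without Section 3.

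## 2 Numerical Analysis Background

**Problem 2.1 (Toeplitz LS)** *Minimize $\|b-Aw\|_2$ over $w$, where $A$ is a real $m\times n$ Toeplitz matrix of full column rank and $b\neq0$.*

Let $x_0$ be the solution, let $x\ne0$ be an approximation, and let $r=b-Ax$. Unmarked norms are 2-norms. A pair $(\delta A,\delta b)$ is *feasible* when $x$ solves the perturbed problem, that is, when

$$(A+\delta A)^t s=0\quad\text{for}\quad s=b+\delta b-(A+\delta A)x. \tag{1}$$

Define

$$\eta_U=\min_{\text{feasible}}\ \max\left\{\frac{\|\delta A\|_F}{\|A\|_F},\ \frac{\|\delta b\|}{\|b\|}\right\}.$$

Requiring $\delta A$ to be Toeplitz defines $\eta_T$. Requiring also $\delta b=0$ defines $\eta_A$. The feasible sets are closed and contain $(-A,0)$, so the minima exist and

$$\eta_U\le\eta_T\le\eta_A\le1 .$$

To *estimate $\eta$ within the factor $R$* is to produce a number $z$ with $z\le\eta\le Rz$. In statements about complexity the data are rational numbers written in binary.

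Reversing the columns of $A$ and the entries of $x$ exchanges Toeplitz with Hankel matrices and changes none of these quantities. All proofs use the Hankel form, except in Section 6.2.

Vectors are indexed from $0$. The space $\mathbb R^k$ is identified with the space $P_k$ of real polynomials in $z$ of degree less than $k$, and $\langle\cdot,\cdot\rangle$ is the inner product of coefficients. For $y\in P_{m+n-1}$ let $H(y)$ be the $m\times n$ matrix with entries $y_{i+j}$. Then

$$p^tH(y)\,q=\langle y,pq\rangle\quad(p\in P_m,\ q\in P_n),\qquad \|y\|\le\|H(y)\|_F\le\sqrt n\,\|y\|. \tag{2}$$

## 3 Pertinent Fourier Analysis

### 3.1 Encoding a Partition Problem

An instance of PARTITION is a list of positive integers $c_1,\dots,c_N$. It is *solvable* if $\sum\pm c_i=0$ for some choice of signs. Deciding this is NP-complete [10].

It may be assumed that $N\equiv1\pmod 4$. Indeed, let $Z=1+\sum c_i$ and $2\le j\le5$. Appending $j-1$ copies of $Z$ and one copy of $(j-1)Z$ does not affect solvability.

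Let $\ell$ be the bit length of the instance. The symbol $O^*(X)$ denotes a quantity of norm at most $2^{\mathrm{poly}(\ell)}X$. A parameter is *sufficiently small* if it is at most a suitable $2^{-\mathrm{poly}(\ell)}$. These polynomials do not depend on the instance or on the small parameters introduced below. A rational matrix of bit length $\mathrm{poly}(\ell)$ has a pseudoinverse that is $O^*(1)$ and computable in polynomial time, by the standard bounds for rational elimination [13, ch. 3]. This fact is used without further comment.

Put

$$L=2N+6,\qquad D=L-2,\qquad \theta_k=2\pi k/L,\qquad\omega_k=e^{i\theta_k}.$$

Note that $8$ divides $L$. Among the indices $1\le k\le L/2$, call $L/8$, $L/4$, $L/2$ *reserved*, and set

$$t_{L/8}=t_{L/4}=1,\qquad t_{L/2}=4 .$$

Assign the values $t_k=10Lc_i$ to the other $N$ indices. Extend by $t_{L-k}=t_k$.

For $d\in\mathbb R^{D+1}$ define

$$\widehat d_k=d_0+2\sum_{j=1}^{D}d_j\cos j\theta_k\qquad(1\le k\le L/2).$$

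By discrete Fourier inversion this map is onto $\mathbb R^{L/2}$, even from vectors with $d_j=0$ for $j>L/2$. The inversion formula gives such a vector $f^*=O^*(1)$ with

$$\widehat{f^*}_k=t_k^2/|1-\omega_k|^2 .$$

In particular $f^*_D=0$. A rational vector within $\epsilon$ of $f^*$ can be found in time polynomial in $\ell$ and $\log(1/\epsilon)$.

For $u\in P_L$ let $a_j(u)=\sum_i u_iu_{i+j}$ be the autocorrelations, let $a(u)=(a_0(u),\dots,a_D(u))$, and let $\zeta_k(u)=(1-\omega_k)\,u(\omega_k)$. Then

$$|u(\omega_k)|^2=\widehat{a(u)}_k+2a_{L-1}(u)\cos\theta_k,\qquad \sum_{k=1}^{L-1}\zeta_k(u)=L\,(u_0-u_{L-1}). \tag{3}$$

Call $\sigma\in P_L$ *antisymmetric* if $\sigma_j=-\sigma_{L-1-j}$ for all $j$. In that case $\sigma(\omega_k)=-\overline{\omega_k\,\sigma(\omega_k)}$, so $\zeta_k(\sigma)=\zeta_{L-k}(\sigma)$ is real. Also $\sigma(1)=0$. By Parseval's identity, $\sigma\mapsto(\zeta_1,\dots,\zeta_{L/2})$ is therefore a bijection from the antisymmetric vectors to $\mathbb R^{L/2}$, and its inverse is $O^*(1)$.

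### 3.2 A Hard System of Autocorrelation Equations

Let $\mathbf 1=1+z+\dots+z^{L-1}$ and $\chi=2/(L+4)$. Define $\Phi^0:P_L\to\mathbb R^{D+1}$ by

$$\Phi^0_j(u)=a_j(u)-(L-j)\,u_{L-1}-[j=D]\,\chi\,(u_{L-1}-u_0), \tag{4}$$

where the bracket is $1$ if $j=D$ and $0$ otherwise. Since $a_j(\mathbf 1)=L-j$, this map vanishes at $\mathbf 1$. The next theorem says it is hard to tell whether that zero survives a small perturbation.

**Theorem 3.1 (Local Solvability)** *Suppose $\Phi=\Phi^0-\epsilon^2M$, where $\epsilon>0$ and*

1. *$M:P_L\to\mathbb R^{D+1}$ is continuous,*
2. *$M(u)=f^*+O^*(\epsilon+\|u-\mathbf 1\|)$ for $\|u-\mathbf 1\|\le1$.*

*There is a $\rho=2^{-\mathrm{poly}(\ell)}$ such that the following hold whenever $\epsilon\le\rho$.*

$\Rightarrow$ *If the instance is not solvable, then $\|\Phi(u)\|>\rho\epsilon^2$ for all $\|u-\mathbf 1\|\le\rho$.*

$\Rightarrow$ *If the instance is solvable, then $\Phi$ has a zero $u=\mathbf 1+O^*(\epsilon)$.*

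*Proof.* Parts 1 and 2 prove the first conclusion, and Parts 3 and 4 the second. Throughout, $\rho$ is sufficiently small.

(Part 1.) Suppose $\|u-\mathbf 1\|\le\rho$ and $\|\Phi(u)\|\le\rho\epsilon^2$. Put $d_j=a_j(u)-(L-j)u_{L-1}$ for $0\le j\le L$, so $d_L=0$. By (4),

$$d_j=\epsilon^2f_j^*+O^*(\rho\epsilon^2)\quad(j<D),\qquad d_D=\chi(u_{L-1}-u_0)+O^*(\rho\epsilon^2). \tag{5}$$

Apply (3) to $u$ and to $\mathbf 1$, using $\mathbf 1(\omega_k)=0$ and $\cos D\theta_k=\cos2\theta_k$. With $P=2d_D/\epsilon^2$ and $Q=2d_{L-1}/\epsilon^2$, this gives

$$\left|\ \frac{|u(\omega_k)|^2}{\epsilon^2}-\frac{t_k^2}{|1-\omega_k|^2}-P\cos2\theta_k-Q\cos\theta_k\ \right|\le1 . \tag{6}$$

At the reserved angles $\pi/4$, $\pi/2$, $\pi$, the second fraction equals $1/(2-\sqrt2)<1.8$, $1/2$, and $4$. The first fraction is nonnegative, so

$$Q\ge-4,\qquad P\le 3/2,\qquad Q-P\le5 .$$

Hence $|P|\le9$ and $|Q|\le7$. It follows that every $d_j$ is $O^*(\epsilon^2)$, and by (5) so is $u_{L-1}-u_0$.

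The two fractions in (6) now differ by at most $17$. Multiplying by $|1-\omega_k|^2\le4$ shows that $|\zeta_k(u)/\epsilon|^2$ is within $68$ of $t_k^2$. Therefore

$$\big|\,|\zeta_k(u)/\epsilon|-t_k\,\big|\le\sqrt{68}<9\qquad(1\le k\le L-1). \tag{7}$$

(Part 2.) Write $u=\bar u\mathbf 1+u'$ with $u'(1)=0$. The scalar $\bar u$ is at least $1/2$, and $u'=O^*(\epsilon)$ by (7). For $0\le j\le L$, expanding $a_j(u)$ and using $d_j=O^*(\epsilon^2)$ gives

$$(\bar u^2-u_{L-1})(L-j)+\bar u\Big(\sum_{i\le L-1-j}u'_i+\sum_{i\ge j}u'_i\Big)=O^*(\epsilon^2).$$

The case $j=0$ shows $\bar u^2-u_{L-1}=O^*(\epsilon^2)$. Differences of consecutive cases then show $u'_j+u'_{L-1-j}=O^*(\epsilon^2)$. Thus $u'$ is within $O^*(\epsilon^2)$ of an antisymmetric vector, and $\zeta_k(u)/\epsilon$ has imaginary part $O^*(\epsilon)$.

By (7), its real part is within $10$ of $\pm t_k$, with the same sign at $k$ and $L-k$. By (3), these real parts sum to $L(u_0-u_{L-1})/\epsilon=O^*(\epsilon)$. Consequently

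$$\Big|\sum_{k=1}^{L-1}\pm t_k\Big|\le10L .$$

The reserved indices and their reflections contribute at most $8$ in magnitude. The others contribute $20L\sum\pm c_i$. Since $10L+8<20L$, the integer $\sum\pm c_i$ is zero, and the instance is solvable.

(Part 3.) Write $\Phi^0(\mathbf 1+\tau)=J\tau+a(\tau)$. The rational matrix $J$ is given by

$$(J\tau)_j=\Delta_j-[j=D]\,\chi(\tau_{L-1}-\tau_0),\qquad \Delta_j=\sum_{i\le L-1-j}\tau_i+\sum_{i\ge j}\tau_i-(L-j)\tau_{L-1}.$$

On the unit circle, $\Delta_0+2\sum_{j=1}^{L-1}\Delta_j\cos j\theta=2\,\mathrm{Re}(\tau\overline{\mathbf 1})-\tau_{L-1}|\mathbf 1|^2$. This vanishes at each $\omega_k\neq1$. Since $\Delta_{L-1}=\tau_0$,

$$\widehat{J\tau}_k=-2\tau_0\cos\theta_k-2\chi(\tau_{L-1}-\tau_0)\cos2\theta_k . \tag{8}$$

Let $\mathcal S$ be the space of antisymmetric $\sigma$ with $\sigma_0=0$. It has dimension $L/2-1$, and $J$ vanishes on it. Conversely, suppose $J\tau=0$. The vectors $(\cos\theta_k)$ and $(\cos2\theta_k)$ are independent, so $\tau_0=\tau_{L-1}=0$ by (8). Then every $\Delta_j$ vanishes, and their differences show that $\tau$ is antisymmetric. Thus $\ker J=\mathcal S$ and $J$ has rank $L/2+1$. By (8) and a count of dimensions,

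$$\operatorname{range}J=\big\{d:\ \widehat d\in\operatorname{span}\{(\cos\theta_k),(\cos2\theta_k)\}\big\}. \tag{9}$$

(Part 4.) This part is a Lyapunov–Schmidt argument. For $\sigma\in\mathcal S$ and $\tau\in P_L$, both $O^*(1)$, put

$$\Psi(\sigma,\tau)=\epsilon^{-2}\,\Phi(\mathbf 1+\epsilon\sigma+\epsilon^2\tau),\qquad \Psi^0(\sigma,\tau)=J\tau+a(\sigma)-f^* .$$

Then $\Psi=\Psi^0+O^*(\epsilon)$. By (3), an antisymmetric $\sigma$ lies in $\mathcal S$ exactly when $\sum_{k=1}^{L-1}\zeta_k(\sigma)=0$, and in that case

$$\widehat{a(\sigma)}_k=\zeta_k(\sigma)^2/|1-\omega_k|^2 . \tag{10}$$

Suppose $\sum\pm c_i=0$. Let $\zeta_k^*$ be $1,1,-4$ at the reserved indices and $\pm10Lc_i$ at the others, with $\zeta^*_{L-k}=\zeta^*_k$. These values sum to zero, so they define $\sigma^*\in\mathcal S$. By (9) and (10), $f^*-a(\sigma^*)$ lies in the range of $J$. Hence $\Psi^0(\sigma^*,\tau^*)=0$ for some $\tau^*=O^*(1)$.

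The derivative of $\Psi^0$ at this point is $(\sigma,\tau)\mapsto J\tau+a'(\sigma^*)\sigma$. It has a linear right inverse $B=O^*(1)$, constructed as follows. Given $d$, define an antisymmetric $\sigma$ by

$$\zeta_k(\sigma)=(\widehat d_k+\psi\cos\theta_k)\,\frac{|1-\omega_k|^2}{2\zeta_k^*},$$

and choose the scalar $\psi$ so that $\sigma\in\mathcal S$. This is possible, with $\psi=O^*(\|d\|)$, because

$$\sum_{k=1}^{L-1}\frac{|1-\omega_k|^2\cos\theta_k}{\zeta_k^*}\ \ge\ (2\sqrt2-1)-L\cdot\frac{4}{10L}\ >\ 1 .$$

Here $2\sqrt2-1$ comes from the reserved indices and their reflections. By (9) and the derivative of (10), $d-a'(\sigma^*)\sigma$ is in the range of $J$. Take $\tau=J^\dagger(d-a'(\sigma^*)\sigma)$ and $Bd=(\sigma,\tau)$.

The continuous map $\xi\mapsto\xi-\Psi\big((\sigma^*,\tau^*)+B\xi\big)$ is $O^*(\|\xi\|^2+\epsilon)$ for $\|\xi\|\le1$. It therefore carries the ball of radius $\sqrt\epsilon$ into itself. Brouwer's theorem supplies a fixed point, which gives the required zero of $\Phi$. ∎

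### 3.3 The System as Normal Equations

Let $m=2L-2$, and define

$$h=(L+4)z^D-(L+3)z^{D-1}+z,\qquad b^0=-2+2(L+3)z^{m-1},\qquad e=b^0-\mathbf 1h .$$

Apart from scaling and a shift, $h$ is a classical linear prediction polynomial for the autocorrelations of $\mathbf 1$.

**Lemma 3.2 (Normal Equations)**

1. *All zeros of $h$ lie in $|z|<1$. In particular $h$ and $\mathbf 1$ are coprime.*
2. *The $L\times(D+1)$ matrix $(e_{i+j})$ has full column rank, and $\langle e,\mathbf 1w\rangle=0$ for all $w\in P_{D+1}$.*
3. *$P_{D+1}$ has a rational basis $w^{(0)},\dots,w^{(D)}$, computable in polynomial time, with*
$$\Phi^0_j(u)=\langle uh-b^0,\ uw^{(j)}\rangle\quad\text{for all }u\in P_L .$$

*Proof.* (Part 1.) A nonzero root satisfies $z^{D-2}\big((L+4)z-(L+3)\big)=-1$. For $|z|\ge1$ the left side has modulus greater than $1$, except at $z=1$, where it equals $+1$.

(Part 2.) Since $\mathbf 1h=(L+3)z^{L-3}(z^L-1)+(z+z^{L-2})\mathbf 1$, the entries $e_0,\dots,e_{m-1}$ have period $L$. One period is

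$$(-2,\,-1,\dots,-1,\ L+2,\,-2,\,-2)\ =\ (L+3)z^{L-3}-\mathbf 1-(1+z^{L-2}+z^{L-1}).$$

Its entries sum to zero, which gives the orthogonality. At every $\omega_k\ne1$ its value has modulus at least $L$. Hence the null space of the $L\times L$ matrix $(e_{(i+j)\bmod L})$ is spanned by $\mathbf 1$, and deleting the last column leaves full column rank.

(Part 3.) The map $w\mapsto\mathrm{Re}(h\bar w)$ on the unit circle takes $P_{D+1}$ to the cosine polynomials of degree at most $D$. Suppose $\mathrm{Re}(h\bar w)=0$. By Part 1, $w/h$ is holomorphic on $|z|\ge1$ including infinity, and its real part vanishes on the circle. It is thus an imaginary constant, which is zero because the coefficients are real.

The map is therefore bijective. Define $w^{(j)}$ by $\mathrm{Re}(h\,\overline{w^{(j)}})=\cos j\theta$. Parseval's identity gives $\langle uh,uw^{(j)}\rangle=a_j(u)$.

The coefficient of $\cos D\theta$ in $\mathrm{Re}(h\bar w)$ is $(L+4)w(0)$, so $w^{(j)}(0)=[j=D]/(L+4)$. Hence

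$$\langle b^0,uw^{(j)}\rangle=-[j=D]\,\chi u_0+\mu_ju_{L-1}$$

for some constants $\mu_j$. Taking $u=\mathbf 1$ and using Part 2 shows $\mu_j=L-j+[j=D]\chi$. This is (4). ∎

## 4 Upper Bounds for Toeplitz Least Squares

In this section

$$\alpha=\|A\|_F,\qquad\beta=\|b\|,\qquad\gamma=\alpha\|x\|/\beta,\qquad K=\sqrt n\,2^{m+n}.$$

### 4.1 Literature on Backward Error Estimates

1. Gratton, Jiránek, and Titley-Peloquin [3] proved that the minimum of $\big(\|\delta A\|_F^2/\alpha^2+\|\delta b\|^2/\beta^2\big)^{1/2}$ over all feasible pairs lies between $\nu$ and $\sqrt2\,\nu$, where
$$\nu=\frac1\alpha\,\Big\|\big(\|r\|^2I+(\|x\|^2+\beta^2/\alpha^2)A^tA\big)^{-1/2}A^tr\Big\|$$
is the Karlson–Waldén estimate. Hallman [6] gives a recent account. It follows that
$$\nu/\sqrt2\le\eta_U\le\sqrt2\,\nu . \tag{11}$$

2. Higham and Higham [7] and Varah [15] treated structured linear equations. There the constraint is linear in the perturbation, so the backward error is a minimum norm solution of a linear system. Varah found that it can be much larger than the unstructured one.

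3. The same approach applies to the augmented system of a least squares problem [7], and Ahmad and Khatun [1] carried it out for Toeplitz blocks. It treats an approximate residual as part of the given solution. In (1) the residual $s$ is unknown, so the constraint is quadratic.

4. Gu [5] derived bounds for the unstructured backward error and used such errors to assess fast algorithms for structured problems.

5. Grcar's linearization theorem [4, thm. 3.3] applies when the Jacobian with respect to the data has full row rank. With $b$ fixed, with $r_0=b-Ax_0$, and with the 2-norm of the Hankel coefficients, it and (2) give the asymptotic size
$$\max_{q\ne0}\ \frac{\langle Aq,r\rangle}{\|r_0\,q-x_0\,(Aq)\|}.$$
The products in the denominator are products of polynomials, and the rank hypothesis says that the denominator never vanishes. This describes the limit $x\to x_0$ for a fixed problem, but it gives no guarantee for a particular $x$.

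### 4.2 Comparison with the Unstructured Backward Error

**Lemma 4.1 (Hankel Interpolation)** *For nonzero $x\in\mathbb R^n$ and any $g\in\mathbb R^m$, some Hankel $E$ has $Ex=g$ and $\|E\|_F\le K\|g\|/\|x\|$. Likewise, for nonzero $s\in\mathbb R^m$ and any $g\in\mathbb R^n$, some Hankel $E$ has $E^ts=g$ and $\|E\|_F\le K\|g\|/\|s\|$.*

*Proof.* The Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(p)\le\|p\|\le2^{\deg p}\mathcal M(p)$ [11]. Thus $\|px\|\ge2^{-(m+n)}\|p\|\,\|x\|$ for $p\in P_m$. By (2), the map $y\mapsto H(y)x$ is the transpose of $p\mapsto px$, so it has a right inverse of norm at most $2^{m+n}/\|x\|$. The second statement is proved the same way. ∎

For linear equations this lemma shows that the structured backward error is at most $K$ times the unstructured one, because only the product $\delta A\,x$ matters. For least squares both $\delta A\,x$ and $\delta A^ts$ matter, and a square root appears.

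**Theorem 4.2 (Square Root Law)** *For Problem 2.1 and any $x\neq0$,*

$$\eta_T\le K\,(3/\gamma+\eta_U) \tag{12}$$

*and*

$$\eta_T\le4K\sqrt{\eta_U}. \tag{13}$$

*Proof.* Let $(\delta A,\delta b)$ attain $\eta_U$, with residual $s$ as in (1). The case $\eta_U=0$ is trivial.

(Part 1.) Since $s$ is a least squares residual, $\|s\|\le\|b+\delta b\|\le2\beta$. Hence

$$\|r\|=\|s-\delta b+\delta A\,x\|\le3\beta+\eta_U\,\alpha\|x\| .$$

Lemma 4.1 gives a Hankel $E$ with $Ex=r$. The pair $(E,0)$ is feasible because its residual is zero. This proves (12).

(Part 2.) Lemma 4.1 also gives a Hankel $E$ with $E^ts=\delta A^ts$ and $\|E\|_F\le K\eta_U\alpha$. (Take $E=0$ if $s=0$.) The pair $\big(E,\ \delta b+(E-\delta A)x\big)$ is feasible with the same $s$, so

$$\eta_T\le\max\{K,\ 1+(K+1)\gamma\}\,\eta_U .$$

This implies (13) if $\gamma\le\eta_U^{-1/2}$. Otherwise (12) does. ∎

### 4.3 Calculable Estimate

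The estimate linearizes (1), as Grcar does, but it allows for the discarded quadratic term. Let $\kappa=\|A\|_F\|A^\dagger\|_F$ and $G=(A^tA)^{-1/2}$. Then $1\le\kappa\le n\kappa_2$ and $\|G\|\le\kappa/\alpha$. For $\lambda>0$ put

$$\mathcal L(E)=G\,(A^tr+E^tr-A^tEx),$$

$$\varphi(\lambda)=\min_{E\text{ Hankel}}\left\{\frac{\|E\|_F^2}{\lambda^2\alpha^2}+\frac{\|\mathcal L(E)\|^2}{\lambda^2\beta^2\,(1+\kappa^2\gamma^2\lambda^2)}\right\}.$$

Evaluating $\varphi(\lambda)$ is a linear least squares problem in $m+n-1$ unknowns.

**Theorem 4.3 (Calculable Estimate)** *For Problem 2.1 and any $x\ne0$, define $\widetilde\eta$ as follows.*

1. *If $\nu=0$, then $\widetilde\eta=0$.*
2. *Otherwise let $\lambda_0$ be the largest integer power of $2$ not exceeding $\nu/\sqrt2$. Then $\widetilde\eta$ is the first $\lambda$ among $\lambda_0,2\lambda_0,4\lambda_0,\dots$ for which $\lambda>1/(4\kappa)$ or $\varphi(\lambda)\le4$.*

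$\Rightarrow$ *The estimate satisfies*

$$\widetilde\eta/2\ \le\ \eta_T\ \le\ 24K\sqrt\kappa\ \widetilde\eta .$$

$\Rightarrow$ *For rational data it is computable in polynomial time, so $\eta_T$ can be estimated in polynomial time within $48\,n\,2^{m+n}\kappa_2^{1/2}$.*

*Proof.* If $\nu=0$ then $A^tr=0$ and $\eta_T=0$. Otherwise (11) gives $\lambda_0\le\eta_U\le4\lambda_0$.

(Part 1.) Suppose $\eta_T\le\lambda\le1/(4\kappa)$, and let $(E,\delta b)$ attain $\eta_T$. Equation (1) says

$$\mathcal L(E)=GE^tEx-G(A+E)^t\delta b .$$

Here $\|G(A+E)^t\|\le1+\kappa\lambda\le5/4$, so $\|\mathcal L(E)\|\le\lambda\beta(\kappa\gamma\lambda+5/4)$. By the Cauchy–Schwarz inequality, $\varphi(\lambda)\le1+41/16<4$. The search therefore stops no later than the first $\lambda\ge\eta_T$. Since $\lambda_0\le\eta_T$, this proves $\widetilde\eta\le2\eta_T$.

(Part 2.) Let $\lambda=\widetilde\eta$, so $\eta_U\le4\lambda$. If $\lambda>1/(4\kappa)$, then (13) gives $\eta_T\le8K\sqrt\lambda\le16K\sqrt\kappa\,\lambda$.

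Otherwise $\varphi(\lambda)\le4$, and some Hankel $E$ has

$$\|E\|_F\le2\lambda\alpha,\qquad\|\mathcal L(E)\|\le2\lambda\beta(1+\kappa\gamma\lambda).$$

Let $-\delta b$ be the orthogonal projection of $r-Ex$ onto the column space of $A+E$. Then $(E,\delta b)$ is feasible. The singular values of $(A+E)G$ are at least $1-2\kappa\lambda\ge1/2$, so

$$\|\delta b\|\le2\,\|G(A+E)^t(r-Ex)\|=2\,\|\mathcal L(E)-GE^tEx\|\le12\lambda\beta(1+\kappa\gamma\lambda).$$

If $\gamma\lambda\le\kappa^{-1/2}$, this gives $\eta_T\le24\sqrt\kappa\,\lambda$. If not, then $1/\gamma<\sqrt\kappa\,\lambda$, and (12) gives $\eta_T\le7K\sqrt\kappa\,\lambda$.

(Part 3.) The numbers $\nu^2$, $\kappa^2$, $\gamma^2$ are rational with polynomial bit length. Each $\varphi(\lambda)$ is the minimum of a strictly convex quadratic with rational coefficients. The number of trials is $O(1+|\log\nu|)$, which is polynomial in the length of the input. ∎

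## 5 Lower Bound for Toeplitz Least Squares

### 5.1 Literature on Hardness

1. Poljak and Rohn [12] proved that the distance to singularity is NP-hard to compute under entrywise bounds. Their hardness comes from the way perturbations are measured, since the Frobenius distance is a singular value.

2. Fickus, Mixon, Nelson, and Wang [2] reduced SUBSET SUM to the consistency of real phase retrieval. Prescribed squares leave signs to be chosen, and a linear relation tests the choice. Theorem 3.1 uses this idea.

3. Huang and Xu [8] related one-dimensional Fourier phase retrieval, which is recovery from autocorrelations, to PRODUCT PARTITION.

None of these concerns backward errors of least squares, and no earlier hardness result for $\eta_T$ or $\eta_A$ is known to the author. The obstacle is that (1) imposes only $n$ equations on at least $m+n-1$ unknowns. A large gap requires this underdetermined system to have no solution in a large neighborhood.

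### 5.2 Construction

The approximate solution will be $x=h^2$. A large term in the matrix forces the perturbed residual to be nearly a multiple $hu$ of $h$. The remaining normal equations are then those of Theorem 3.1.

Keep the notation of Section 3, and let $n=2D+1=m-1$. For $u\in P_L$ and $b'\in P_m$, consider these $m+2D$ linear equations for $y\in P_{m+2D}=P_{m+n-1}$:

$$\langle y,p\rangle=0,\quad\langle y,hup\rangle=0\quad(p\in P_D),\qquad\langle y,h^2p\rangle=\langle b'-hu,p\rangle\quad(p\in P_m). \tag{14}$$

The system is nonsingular at $u=\mathbf 1$. Indeed, suppose $p_1+h\mathbf 1p_2+h^2p_3=0$ with $p_1,p_2\in P_D$. Then $h$ divides $p_1$, so $p_1=0$. Next $h$ divides $p_2$ by Lemma 3.2(1), so $p_2=p_3=0$. Write $y(u,b')$ for the solution when the system is nonsingular, and let $y^0=y(\mathbf 1,b^0)$.

Define $v\in P_{m+2D}$ by letting $\langle v,p\rangle$ be the coefficient of $z^{D-1}$ in the remainder of $p$ modulo $h$. It annihilates multiples of $h$. The form $\langle v,pq\rangle$ is nonsingular on $P_D$, because its matrix is antitriangular with unit antidiagonal.

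Let $\epsilon$ be a sufficiently small power of $2$, and let $f$ be a rational vector within $\epsilon$ of $f^*$. Let $g\in P_m$ be the minimum norm solution of the independent equations $\langle g,\mathbf 1w^{(j)}\rangle=f_j$. The vectors $y^0$, $v$, $g$ are $O^*(1)$. The data are

$$A=H(y^0+\epsilon^{-2}v),\qquad b=b^0+\epsilon^2g,\qquad x=h^2 . \tag{15}$$

They are rational and computable in time polynomial in $\ell$ and $\log(1/\epsilon)$.

By Lemma 3.2(3), the map

$$\Phi_j(u)=\langle uh-b,\ uw^{(j)}\rangle \tag{16}$$

satisfies the hypotheses of Theorem 3.1, with $M_j(u)=\langle g,uw^{(j)}\rangle$.

### 5.3 Hardness of Estimation

**Theorem 5.1 (Gap)** *There is a $C=2^{\mathrm{poly}(\ell)}$ such that, for all sufficiently small $\epsilon$, the data (15) have the following properties.*

$\Rightarrow$ *$A$ has full column rank, $\kappa_2\le C\epsilon^{-2}$, and $\eta_U\le C\epsilon^4$.*

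$\Rightarrow$ *If the instance is solvable, then $\eta_T\le\eta_A\le C\epsilon^3$.*

$\Rightarrow$ *If the instance is not solvable, then $\eta_A\ge\eta_T\ge\epsilon^2/C$.*

*Proof.* Since $v_{D-1}=1$ and $y^0_{D-1}=0$, the matrix satisfies $\epsilon^{-2}\le\|A\|_F=O^*(\epsilon^{-2})$. Also $1\le\|b\|=O^*(1)$. Every $q\in P_n$ can be written uniquely as $q=p+hw$ with $p\in P_D$ and $w\in P_{D+1}$.

(Part 1.) Let $q=p+hw$ have norm $1$. For $p'\in P_D$ and $u\in P_L$, equations (2) and (14) give

$$p'^{\,t}Aq=\epsilon^{-2}\langle v,p'p\rangle+\langle y^0,p'q\rangle,\qquad(hu)^tAq=\langle y^0,hup\rangle+\langle e,uw\rangle .$$

The first identity shows $p=O^*\big(\epsilon^2(\|Aq\|+1)\big)$. The second, with Lemma 3.2(2), shows $w=O^*(\|Aq\|+\|p\|)$. Hence $1=O^*(\|Aq\|+\epsilon^2)$. For sufficiently small $\epsilon$ it follows that $\sigma_{\min}(A)\ge2^{-\mathrm{poly}(\ell)}$. This proves the claims about the rank and $\kappa_2$.

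(Part 2.) Suppose $y=y(u,b')$ is defined and $\langle b'-hu,uw\rangle=0$ for all $w\in P_{D+1}$. Put $A'=H(y+\epsilon^{-2}v)$. The last equations of (14) say $b'-A'x=hu$. For $q=p+hw$,

$$(hu)^tA'q=\langle y,hup\rangle+\langle y,h^2uw\rangle=\langle b'-hu,uw\rangle=0 .$$

Thus $x$ solves the least squares problem with data $A'$, $b'$.

By Lemma 3.2(2) this applies to $u=\mathbf 1$ and $b'=b^0$, for which $A'=A$. Hence $\mathcal Pr=\epsilon^2\mathcal Pg$, where $\mathcal P$ is the orthogonal projection onto the column space of $A$. Stewart's perturbation [14], $\delta A=(\mathcal Pr)x^t/\|x\|^2$ with $\delta b=0$, is feasible and is $O^*(\epsilon^2)$. So $\eta_U=O^*(\epsilon^4)$.

(Part 3.) If the instance is solvable, then (16) has a zero $u=\mathbf 1+O^*(\epsilon)$ by Theorem 3.1. The matrix and right side of system (14) for $(u,b)$ are within $O^*(\epsilon)$ of those for $(\mathbf 1,b^0)$. Hence $y(u,b)$ is defined and equals $y^0+O^*(\epsilon)$. By Part 2, $\delta A=H(y(u,b)-y^0)$ is feasible with $\delta b=0$. So $\eta_A=O^*(\epsilon^3)$.

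(Part 4.) Suppose the instance is not solvable. Let $\rho_1$ be sufficiently small, and let $\epsilon\le\rho_1$. Assume that $(H(\delta y),\delta b)$ is feasible with

$$\|\delta y\|\le\rho_1,\qquad\|\delta b\|\le\rho_1\epsilon^2 . \tag{17}$$

Put $y=y^0+\delta y$. Since $H(v)x=0$, the perturbed residual is

$$s=b+\delta b-H(y)x=h\mathbf 1+O^*(\rho_1).$$

Divide by $h$ to write $s=hu+p$, where $p\in P_D$ and $u=\mathbf 1+O^*(\rho_1)$ lies in $P_L$. Feasibility means $\langle y+\epsilon^{-2}v,\ sq\rangle=0$ for all $q\in P_n$.

First take $q\in P_D$. Since $\langle y^0,h\mathbf 1q\rangle=0$,

$$\epsilon^{-2}\langle v,pq\rangle=-\langle y,sq\rangle=O^*(\rho_1\|q\|),$$

so $p=O^*(\rho_1\epsilon^2)$. Next take $q=hw^{(j)}$, which removes $v$:

$$
\begin{aligned}
0&=\langle y,h^2uw^{(j)}\rangle+\langle y,phw^{(j)}\rangle\\
&=\langle b+\delta b-hu-p,\ uw^{(j)}\rangle+\langle y,phw^{(j)}\rangle\\
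&=-\Phi_j(u)+O^*(\rho_1\epsilon^2).
\end{aligned}
$$

For a suitable $\rho_1=2^{-\mathrm{poly}(\ell)}$ this gives $\|u-\mathbf 1\|\le\rho$ and $\|\Phi(u)\|\le\rho\epsilon^2$, contrary to Theorem 3.1. Thus no feasible Hankel pair satisfies (17), and by (2),

$$\eta_T\ge\rho_1\min\{1/\|A\|_F,\ \epsilon^2/\|b\|\}\ge\epsilon^2/C. \qquad ∎$$

**Theorem 5.2 (Square Root Threshold)** *Fix $k\geq 1$ and $0<\delta\le1/2$. For Problem 2.1 with rational data and rational $x\ne0$, it is NP-hard to estimate $\eta_T$ within the factor*

$$R=2^{m^k}\kappa_2^{1/2-\delta},$$

*even when $m=n+1$. The same is true of $\eta_A$.*

*Proof.* Choose $\epsilon$ sufficiently small for Theorem 5.1 and so that $\epsilon^{-2\delta}>C^3\,2^{m^k}$. This can be done with $\log(1/\epsilon)$ polynomial in $\ell$, so (15) is constructed in polynomial time. For these data, $R\le2^{m^k}C\epsilon^{2\delta-1}$.

Let $z$ estimate either backward error within $R$. If the instance is solvable, then $z\le C\epsilon^3$. If it is not, then

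$$z\ \ge\ \frac{\epsilon^2}{CR}\ \ge\ \frac{\epsilon^{3-2\delta}}{C^2\,2^{m^k}}\ >\ C\epsilon^3 .$$

Comparing $z$ with $C\epsilon^3$ therefore decides PARTITION. ∎

The factor $2^{m^k}$ absorbs changes among the usual norms. The theorem thus holds equally for the spectral norm, and for the 2-norm or maximum norm of the Toeplitz coefficients.

## 6 Applications

### 6.1 Accurate and Stable, but Not Structurally Stable

This example shows that the exponent in Theorem 4.2 cannot be raised, even for fixed $m$ and $n$.

**Example 6.1 (Sharpness of the Square Root Law)** *In Hankel form, let*

$$A=\begin{bmatrix}\Lambda&-3&2\sqrt2\\-3&2\sqrt2&-1\\2\sqrt2&-1&-\sqrt2\\-1&-\sqrt2&3\end{bmatrix},\qquad b=\begin{bmatrix}2\sqrt2+1/\Lambda\\4\\4\sqrt2\\8\end{bmatrix},\qquad x=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

*As $\Lambda\to\infty$,*

$$\kappa_2=\Theta(\Lambda),\qquad\|x-x_0\|=O(\Lambda^{-2}),\qquad\eta_U\le\Lambda^{-2},\qquad\eta_T=\Omega(\Lambda^{-1}).$$

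*Proof.* With its first column divided by $\Lambda$, the matrix tends to one of full rank. Hence $\sigma_{\min}=\Theta(1)$ and $\kappa_2=\Theta(\Lambda)$.

The vector $s^0=(0,5,5\sqrt2,5)^t$ has $A^ts^0=0$, and $r=s^0+(1/\Lambda,0,0,0)^t$. Adding $1/\Lambda$ to the upper right entry of $A$ makes $x$ exact, so $\eta_U\le\Lambda^{-2}$. Also $r-s^0$ is within $O(\Lambda^{-2})$ of $\Lambda^{-2}$ times the first column, so $x_0-x=A^\dagger(r-s^0)=O(\Lambda^{-2})$.

Now let $\rho>0$ be a small constant and let $\Lambda\ge1/\rho$. Suppose $x$ is exact for data $H(y)$, $b'$, where the Hankel coefficients have moved by at most $\rho$ and $\|b'-b\|\le\rho/\Lambda$. The residual has entries $s_i=b_i'-y_{i+2}=s_i^0+O(\rho)$. The first normal equation, $\sum y_is_i=0$, gives $s_0=O(\rho/\Lambda)$.

The third normal equation minus $\sqrt2$ times the second is $\sum s_i(y_{i+2}-\sqrt2\,y_{i+1})=0$. For $i\ge1$ the factor in parentheses equals $(b_i'-\sqrt2\,b'_{i-1})-(s_i-\sqrt2\,s_{i-1})$. Substituting the entries of $b$ leaves

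$$(s_1-s_2/\sqrt2)^2+(s_3-s_2/\sqrt2)^2=\frac{-5\sqrt2+O(\rho)}{\Lambda}.$$

This is impossible for small $\rho$. Therefore $\eta_T=\Omega(1/\Lambda)$. ∎

Let the roundoff unit be $\Lambda^{-2}$. Then $x$ is normwise accurate to working precision, and it passes the unstructured stability test. Yet it solves no Toeplitz problem that agrees with the given one to much more than half of that precision. So the two tests in Grcar's question 9 can disagree by an unbounded factor at a fixed size. The example makes no claim about which vectors a particular algorithm returns.

### 6.2 Hardness Without Ill Conditioning

For $u\in P_L$ let $T(u)$ be the banded Toeplitz matrix of the map $w\mapsto uw$ on $P_{D+1}$. It has $n=L-1$ columns and $m=2n$ rows. The matrix $T(\mathbf 1)$ forms moving sums. Suppose only the $L$ coefficients in the band may change, and define

$$\mu_{\rm band}(x)=\min\big\{\|u-\mathbf 1\|:\ x\text{ minimizes }\|b^0-T(u)w\|\text{ over }w\big\}.$$

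This is finite because $u=0$ is admissible.

**Theorem 6.2 (Moving Sums)** *For $L$ divisible by $8$, the problem with data $T(\mathbf 1)$, $b^0$ has $\kappa_2\le\sqrt2\,L$ and solution $x_0=h$.*

$\Rightarrow$ *For each fixed $k$ it is NP-hard, given $L$ and a rational $x$, to estimate $\mu_{\rm band}(x)$ within $2^{m^k}$.*

$\Rightarrow$ *For each $L$ there is a direction $d$ with $\liminf_{t\downarrow0}\mu_{\rm band}(x_0+td)>0$.*

*Proof.* For $w\in P_{D+1}$,

$$L\|w\|\ge\|\mathbf 1w\|\ge\tfrac12\|(1-z^L)w\|=\|w\|/\sqrt2 ,$$

which bounds $\kappa_2$. Lemma 3.2(2) says $x_0=h$.

By Lemma 3.2(3), the normal equations for $x=h+\epsilon^2d$ and the matrix $T(u)$ are

$$\Phi^0(u)-\epsilon^2M(u)=0,\qquad M_j(u)=-\langle ud,uw^{(j)}\rangle .$$

The linear map $d\mapsto M(\mathbf 1)$ is rational and nonsingular. Choose $d$ so that $M(\mathbf 1)$ is a rational vector within $\epsilon$ of $f^*$. Theorem 3.1 gives $\mu_{\rm band}(x)=O^*(\epsilon)$ for solvable instances and $\mu_{\rm band}(x)\ge\rho$ for the others. A suitable $\epsilon=2^{-\mathrm{poly}(\ell)}$ makes the ratio exceed $2^{m^k}$.

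For the second conclusion, take $N=L/2-3$ integers all equal to $1$. This instance is not solvable because $N$ is odd. Choose $d$ with $M(\mathbf 1)=f^*$. Then $\mu_{\rm band}(h+\epsilon^2d)\ge\rho$ for every $0<\epsilon\le\rho$. ∎

Here the Jacobian with respect to the data has rank $L/2+1<n$. Thus the rank hypothesis of Grcar's linearization theorem cannot be dropped for banded Toeplitz problems, even those with $\kappa_2=O(n)$.

## 7 Conclusion

### 7.1 Narrative

The history of the unstructured problem was a progression from a bound [9], to an asymptotic equality [4], to a uniform guarantee [3]. For Toeplitz problems the last step fails. An unrestricted perturbation can act on $x$ and on the residual almost independently. A Hankel perturbation cannot when the two polynomials nearly share a factor of high degree. What remains of the normal equations is then a phase retrieval problem, which is rich enough to encode PARTITION.

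### 7.2 Summary

When both $A$ and $b$ may change, and exponential factors in the dimensions are allowed, the best power of $\kappa_2$ achievable in polynomial time is exactly $1/2$, unless P = NP (Theorems 4.3 and 5.2). The lower bound also holds when $b$ is fixed. When both may change, the structured backward error is bounded by a dimensional constant times the square root of the unstructured one, and no higher power suffices (Theorem 4.2 and Example 6.1). With $b$ fixed and perturbations confined to a band, hardness occurs already for $\kappa_2=O(n)$ (Theorem 6.2).

### 7.3 Open Questions

1. Which power of $\kappa_2$ is achievable for $\eta_T$ when the dimensional factor must be polynomial? Theorem 5.2 shows only that it is at least $1/2$, unless P = NP.
2. Does $\eta_A$ have an estimate like that of Theorem 4.3? The proof given here uses changes to $b$.
3. Does Theorem 5.2 hold when $m$ is much larger than $n$?
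4. PARTITION is only weakly NP-hard, and the data (15) have polynomially many digits. Is estimation still hard for integer data of polynomially bounded magnitude?

## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_j(u)$ | autocorrelation of $u$ at lag $j$ |
| $\widehat d$ | cosine transform of $d$, Section 3.1 |
| $\eta_U,\ \eta_T,\ \eta_A$ | relative backward errors: unstructured, Toeplitz, and Toeplitz with $b$ fixed |
| $H(y)$ | Hankel matrix with entries $y_{i+j}$ |
| $h,\ b^0,\ e$ | polynomials of Section 3.3 |
| $K$ | $\sqrt n\,2^{m+n}$ |
| $\kappa_2,\ \kappa$ | spectral and Frobenius condition numbers of $A$ |
| $O^*$ | bound up to a factor $2^{\mathrm{poly}(\ell)}$ |
| $P_k$ | real polynomials of degree less than $k$ |
| $\zeta_k(u)$ | $(1-\omega_k)\,u(\omega_k)$ |
| $\mathbf 1$ | $1+z+\dots+z^{L-1}$ |
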